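# Private gradients can always help once the public batch has three samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed training adds a clipped, noisy private gradient to a public one. Known guarantees that this beats the public gradient alone require prior knowledge of the gradient distribution. We ask whether a single rule can beat it for every distribution of finite variance, and by how much. Consider $m$ public and $n$ private gradients in $\mathbb R^d$ under $\mu$-Gaussian differential privacy. Such a rule exists if and only if $m\ge3$. In that case the private batch is worth

$$\Theta\Big(\min\Big\{B,\ n\mu,\ \big(Bn^2\mu^2/d\big)^{1/3},\ n^2\mu^2/d\Big\}\Big),\qquad B=\min\{m,n\},$$

additional public samples, for all values of the parameters. The cube-root term is attained by a weight that compares how strongly the two batches are clipped, and a fixed coupling falls polynomially short of it. We also find the exact value of unlimited private data: it turns $1,2,3,4,5$ public samples into $1,2,4,8,12$, and $m$ samples into $(e+o(1))m$. In the standard bounds for non-convex SGD, the gain adds directly to the batch size.

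## 1 Introduction

Training data often consist of a small public part and a large sensitive part. Differential privacy (DP) makes the sensitive part usable, at the price of clipping bias and injected noise. A learner can always discard the private part, so the first thing to ask of a mixed method is that it do no worse than that.

Liu et al. [1] study the update that puts weight $\alpha$ on the public gradient and $1-\alpha$ on the private one, and raise the question of its advantage over public-only training. Their answer is an approximate comparison of two convergence bounds, with a weight that depends on constants of the loss. Another line of work proves strict improvements for mean estimation when both the variance and a bound on the data are known [2, 3].

The location, scale and tails of gradients are unknown, and they change during training. A threshold and weight that help on one distribution can hurt on another. We therefore ask:

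> Is there one private rule that is more accurate than the public gradient on every gradient distribution? How many public samples is the private batch then worth?

Existing minimax rates [3, 4] do not decide this. They compare worst cases up to constant or logarithmic factors, while the question compares two errors on the same distribution, with constant one.

**Table 1: Guarantees of improvement over the public mean.**

| Method | Distributions | Must be known | Converse for the size of the gain |
|---|---|---|---|
| Inverse-variance weights [2] | bounded, $d=1$ | range, variance | within the family of weights |
| Weighted Gaussian [3] | bounded | norm bound, variance | within the family of weights |
| This work | any with finite variance | nothing | all $\mu$-GDP rules |

Our contributions are the following.

1. We show that three public samples are necessary and sufficient for a strict improvement on every non-degenerate distribution. One private sample suffices, at any privacy level and in any dimension.
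2. We determine the best possible gain up to absolute constants, and exactly as $n\to\infty$. The rules run in linear time.
3. We show that fixed couplings are polynomially suboptimal, and that a rule that is always unbiased and never hurts must ignore the private data. Under the symmetric noise assumed in [1], our rules are unbiased.

## 2 Preliminaries

At a given iterate, the public gradients $X_1,\dots,X_m$ and private gradients $Y_1,\dots,Y_n$ are i.i.d. from an unknown law $P$ on $\mathbb R^d$, where $m,n\ge1$. We write

$$g=\mathbb EX_1,\qquad \xi^2=\mathbb E\|X_1-g\|^2<\infty.$$

The public mean $\bar X$ has mean squared error exactly $\xi^2/m$.

### 2.1 Differential Privacy

As in [1], privacy is measured by Gaussian DP. We use its equivalent post-processing form.

**Definition 2.1 ([5]).** A *rule* is a randomized map $\hat g(X;Y)\in\mathbb R^d$. It is *$\mu$-GDP* if, for every public batch and every two private batches differing in one entry, the two output laws are the images of $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ under a common Markov kernel.

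Adding Gaussian noise of standard deviation $\Delta/\mu$ to a statistic of $\ell_2$-sensitivity $\Delta$ is $\mu$-GDP [5]. By data processing, neighbouring output laws satisfy

$$\mathrm{KL}\le\mu^2/2,\qquad \chi^2\le e^{\mu^2}-1. \tag{1}$$

They also have the same null sets. Chaining neighbours gives:

**(AC)** For a fixed public batch, an output event that has probability one for some private batch has probability one for all private batches.

### 2.2 The Gain of a Rule

All rules below are $\mu$-GDP. They may depend on $m,n,d,\mu$, but not on $P$.

**Definition 2.2.** A rule has *gain* $N\ge0$ if, for every $P$ of finite variance,

$$\mathbb E\|\hat g-g\|^2\le\frac{\xi^2}{m+N}.$$

Let $N^*$ be the supremum of the gains of all rules.

Here $\xi^2$ is the variance of $P$ itself. Gain $0$ therefore means never being worse than the public mean. Gain $N$ means never being worse than the mean of $m+N$ public samples. Throughout,

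$$B=\min\{m,n\},\qquad \tau=\frac{n\mu}{\sqrt d},\qquad \Phi=\min\big\{B,\ n\mu,\ (B\tau^2)^{1/3},\ \tau^2\big\}.$$

## 3 Combining public and private gradients for every distribution

**Theorem 3.1 (Value of a private batch).** There is an absolute constant $c_0>0$ such that, for all $n,d\ge1$ and $\mu>0$:

1. If $m\le2$, every rule with gain $0$ outputs $\bar X$ almost surely on every input.
2. If $m\ge3$, then $c_0\Phi\le N^*\le8\Phi$. Gain $c_0\Phi$ is attained by a rule that takes $O((m+n)d)$ operations and is unbiased whenever $P$ is symmetric about $g$.

The gain stays bounded as $n$ grows. To state the exact ceiling, let

$$\kappa_m=\max_{0\le p\le1}\big[p(1-p)^{m-1}+p^{m-1}(1-p)\big].$$

**Theorem 3.2 (Value of unlimited private data).** For all $m,d,\mu$,

$$m+N^*\le\frac1{\kappa_m}<em\quad\text{for every }n,\qquad \lim_{n\to\infty}(m+N^*)=\frac1{\kappa_m}.$$

The values of $1/\kappa_m$ for $m=1,\dots,5$ are $1,2,4,8,12$, and $1/(m\kappa_m)\to e$.

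The ceiling comes from public batches that contain no information about the scale of $P$. Proofs of all results are in Appendix A.

### 3.1 Clipping with a Public Radius

Given a centre $c$ and a radius $R\ge0$, define the clipping factor and the clipped vector by

$$C(y)=\min\{1,R/\|y-c\|\},\qquad \Pi(y)=c+C(y)(y-c),$$

with $C(c)=1$. The private gradient computed from $n'$ samples is

$$M=\frac1{n'}\sum_{j=1}^{n'}\Pi(Y_j)+\frac{2R}{n'\mu}Z,\qquad Z\sim\mathcal N(0,I_d). \tag{2}$$

If $c$ and $R$ depend only on public data, $M$ is $\mu$-GDP. Given $c$ and $R$, write $M=g-b+\zeta$, where $b=\mathbb E[Y-\Pi(Y)\mid c,R]$ is the clipping bias and $\zeta$ has mean zero. Since $\Pi$ is 1-Lipschitz,

$$\mathbb E\big[\|\zeta\|^2\mid c,R\big]\le\frac{\xi^2}{n'}+\frac{4R^2d}{(n'\mu)^2}. \tag{3}$$

The following inequality gives both the threshold of three samples and the exact limit.

**Lemma 3.3.** Let $j\ge2$, $K\ge2$, $c=X_1$ and $R=K\max_{i\le j}\|X_i-X_1\|$. For every $P$,

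$$\mathbb E\|b\|^2\le\Big(\kappa_j+\frac4{Kj}\Big)\xi^2.$$

Since $\kappa_3=1/4<1/3$, a wide ball built from three samples has squared bias below the variance of their mean.

**Rule I.** Take $c,R$ from Lemma 3.3 with $j=3$ and $K=80$, and compute (2) with $n'=n$. Put $H=2+16K^2/\tau^2$ and $\lambda=1/(10mH)$. Output $(1-\lambda)\bar X+\lambda M$.

Rule I has gain of order $\min\{1,\tau^2\}$, which is optimal when $\Phi=O(1)$.

### 3.2 A Weight That Depends on the Clipping Factors

Let $\nu>0$ be a sufficiently small absolute constant, and suppose $\Phi\ge\nu^{-3}$. Set

$$N=\nu^2\Phi,\quad h=\lfloor N/4\rfloor,\quad k=m-2h,\quad n'=\lfloor n/2\rfloor,\quad r=\lceil(h+1)\nu\Phi/\tau^2\rceil.$$

**Rule II.**

1. Let $c$ be the mean of the first $h$ public gradients. Let $R$ be the $r$-th largest distance from $c$ among the next $h$.
2. Let $\bar X_k$ be the mean of the remaining $k$ public gradients, and $\bar C_{\rm pub}$ the mean of their clipping factors.
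3. Compute $M$ by (2) from the first $n'$ private gradients. Let $\tilde C_{\rm priv}$ be the mean clipping factor of the next $n'$, plus independent $\mathcal N(0,(n'\mu)^{-2})$ noise.
4. Output $\alpha\bar X_k+(1-\alpha)M$, where

$$\alpha=1-\frac Nk+\frac{5N^2}{k}\big(\bar C_{\rm pub}-\tilde C_{\rm priv}\big). \tag{4}$$

Each private gradient enters at most one Gaussian mechanism, so the rule is $\mu$-GDP. The weight need not lie in $[0,1]$.

The intuition for (4) is as follows. If the public batch holds more large gradients than the private one, it probably overshoots in the direction of the tail, and its weight should drop. This correction saves the most variance exactly when the clipping bias is large. When a fraction $p$ of the gradients is clipped, the saving pays for the bias as long as $N^2p\lesssim B$. The privacy noise is affordable as long as $N\lesssim p\tau^2$. The two conditions meet at $N^3\asymp B\tau^2$.

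### 3.3 Limits of Fixed and Unbiased Couplings

The next result covers the update of [1], even when it is tuned with the variance known.

**Proposition 3.4.** Fix $\alpha\in\mathbb R$ and a map $\psi$ with $\|\psi\|\le R$, and let

$$\hat g=\alpha\bar X+(1-\alpha)\Big(\frac1n\sum_j\psi(Y_j)+\frac{2R}{n\mu}Z\Big).$$

There is a law $P$ with $\xi=1$ for which $\mathbb E\|\hat g-g\|^2\ge1/(m+2+2\tau)$.

Our rules can be biased on asymmetric laws, and this cannot be avoided.

**Proposition 3.5.** If a rule has gain $0$ and is unbiased for every finitely supported $P$, then it outputs $\bar X$ almost surely on every input.

## 4 Convergence of the coupled training

Consider $w_{t+1}=w_t-\eta\hat g_t$, where $\hat g_t$ is the rule of Theorem 3.1 applied to fresh batches with $m\ge3$. Each private record is used once, so the whole trajectory is $\mu$-GDP. Write $g_t=\nabla\mathcal L(w_t)$ and $\mathcal L_0=\mathcal L(w_0)$.

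**Assumption 4.1 (Smoothness).** The loss $\mathcal L$ is nonnegative and has an $L$-Lipschitz gradient.

**Assumption 4.2 (Gradient noise).** At every $w$, the per-sample gradient has mean $\nabla\mathcal L(w)$ and variance at most $\bar\xi^2$.

### 4.1 Convergence Analysis

**Theorem 4.3.** Under these assumptions, for $0<\eta\le1/L$,

$$\frac1T\sum_{t<T}\mathbb E\|g_t\|^2\le\frac{2\mathcal L_0}{\eta T}+\frac{\bar\xi^2}{m+c_0\Phi}.$$

If the gradient noise is also symmetric, then $\eta=1/(L\sqrt T)$ gives

$$\frac1T\sum_{t<T}\mathbb E\|g_t\|^2\le\frac1{\sqrt T}\Big(2\mathcal L_0L+\frac{\bar\xi^2}{m+c_0\Phi}\Big).$$

The second bound is the public-only bound of [1, Section 4.3], at the same learning rate, with the batch enlarged by $c_0\Phi$. It holds for every $T$. The gradient rule uses none of $L$, $\mathcal L_0$ or $\bar\xi$.

### 4.2 Effect of the Hyperparameters

Take $m=n=B$ and noise multiplier $\sigma=2/\mu$. Theorem 3.1 becomes

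$$\frac{N^*}{B}\asymp\min\Big\{1,\ \frac1\sigma,\ \frac1{(\sigma^2d)^{1/3}},\ \frac B{\sigma^2d}\Big\}.$$

For $1\le\sigma\le d$ this has three consequences.

- The relative gain grows linearly with the batch size until $B\asymp(\sigma^2d)^{2/3}$.
- For larger batches it stays at order $(\sigma^2d)^{-1/3}$.
- In that range, a fixed coupling can guarantee only $O((\sigma^2d)^{-1/2})$, by Proposition 3.4.

### 4.3 Comparison with Public-Only Training

Theorem 4.3 compares upper bounds. For the loss $\frac L2\|w-z\|^2$ with symmetric, non-degenerate $z$, we can compare the errors themselves, because unbiasedness gives

$$\mathbb E\|g_{t+1}\|^2=(1-L\eta_t)^2\,\mathbb E\|g_t\|^2+L^2\eta_t^2\,\mathbb E\|\hat g_t-g_t\|^2.$$

By induction, coupled training has strictly smaller expected loss than public-only training after every step, for every fixed schedule $\eta_t>0$.

Conversely, for any law of $z$, one step of size $1/L$ gives $g_1=g_0-\hat g_0$. The upper bounds on $N^*$ therefore also limit the progress that any rule can guarantee in that step.

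## 5 Related works

The closest results are the weighted estimators of Ferrando et al. [2] and Lowy et al. [3], summarized in Table 1. In a related hybrid model, Avent et al. [6] treat unknown variance for bounded data, and guarantee an improvement over the worse of two baselines. Cyffers and Ziani [7] show that, for bounded scalar data, the best affine public-private estimator improves the worst-case risk of a thresholding baseline by at most a factor of two. The demand for uniform improvement goes back to the common-mean problem for two normal samples [8, 9]. We know of no earlier result of this kind that is both private and distribution-free.

Several ingredients of our rules are known. Public samples supply the location and scale of a Gaussian in [10], the clipping centre in [11], and the clipping quantile in [12]. Andrew et al. [13] privately estimate the clipped fraction in order to adapt the threshold. We use a similar statistic as a classical control variate, inside the weight. Kamath et al. [14] study the conflict between privacy and unbiasedness without public data, and the role of symmetry in resolving it. With public data unbiasedness alone is trivial, and Proposition 3.5 shows that the conflict returns for rules that never hurt.

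Our converse follows the van Trees method [15] and the Bayesian fingerprinting arguments of [16, 17]. It uses priors with linear posterior means [18] and a comparison between Fisher information and mutual information in the spirit of [19]. The additional steps are to keep the coefficient of $m$ exactly one and to choose the priors that produce the cube root.

## 6 Discussion

Private data can improve the public gradient without any knowledge of its distribution. Three public samples are enough, the gain is of order $\Phi$, and the effective batch size never grows by a factor of $e$ or more.

The constant $c_0$ from our proof is very small. We have not optimized it or run experiments. Optimality is over all laws of finite variance. For symmetric noise the bound $N^*\le\min\{n,\tau^2\}$ still applies, but the other terms may improve. Finally, the threshold, the ceiling and Proposition 3.5 use (AC), so these impossibility results do not cover general $(\epsilon,\delta)$-DP.

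## A Main proofs

### A.1 Proof of Lemma 3.3

Let $Y,Y'$ be independent draws from $P$. Put $\rho=\|Y-X_1\|$, $\rho'=\|Y'-X_1\|$ and $D=\max_{i\le j}\|X_i-X_1\|$. Since $\|Y-\Pi(Y)\|\le\rho\,\mathbf 1\{KD<\rho\}$,

$$\mathbb E\|b\|^2\le\mathbb E\big[\rho\rho'\,\mathbf 1\{KD<\min(\rho,\rho')\}\big].$$

When $1/K\le\rho'/\rho\le K$, use $\rho\rho'\le(\rho^2+\rho'^2)/2$. Otherwise use $\rho\rho'\le\max(\rho,\rho')^2/K$. By symmetry in $Y,Y'$,

$$\mathbb E\|b\|^2\le\mathbb E\big[\rho^2\mathbf 1\{D<\rho/K\le\rho'\}\big]+\frac2K\,\mathbb E\big[\rho^2\mathbf 1\{D<\rho'\}\big].$$

Given $X_1$ and $Y$, the $j$ points $X_2,\dots,X_j,Y'$ are exchangeable, so $D<\rho'$ has probability at most $1/j$. As $\mathbb E\rho^2=2\xi^2$, the second term is at most $4\xi^2/(Kj)$.

For the first term, let $u$ and $v$ be the $P$-masses of the open balls of radius $\rho/K$ about $X_1$ and $Y$. Given $X_1$ and $Y$, the event has probability $f(u)=u^{j-1}(1-u)$. Exchanging $X_1$ and $Y$, the first term equals

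$$\tfrac12\,\mathbb E\big[\rho^2\big(f(u)+f(v)\big)\big].$$

The balls are disjoint because $K\ge2$, so $u+v\le1$. The function $f$ increases on $[0,1/2]$. If $u,v\le1/2$, then $f(u)+f(v)\le2f(1/2)\le\kappa_j$. If, say, $u>1/2$, then $f(u)+f(v)\le f(u)+f(1-u)\le\kappa_j$. The first term is therefore at most $\kappa_j\xi^2$. ∎

### A.2 Proof of Theorem 3.2 and Theorem 3.1(1)

Consider a rule with gain $N\ge0$. Fix $x\ne x'$ and let $P_p=(1-p)\delta_x+p\delta_{x'}$, which has variance $p(1-p)\|x-x'\|^2$.

As $p\to0$, the error tends to zero, $g\to x$, and all $m+n$ inputs equal $x$ with probability tending to one. So the rule outputs $x$ almost surely on that input. By (AC), it outputs $x$ whenever all public entries equal $x$, whatever the private batch. The same holds for $x'$.

Under $P_p$, these two public batches contribute

$$\big[(1-p)^mp^2+p^m(1-p)^2\big]\|x-x'\|^2=\big[p(1-p)^{m-1}+p^{m-1}(1-p)\big]\xi^2$$

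to the error. Maximizing over $p$ gives $m+N\le1/\kappa_m$.

For $m=1$ we have already shown that the output is $\bar X$. For $m=2$ and $p=1/2$, the two constant batches use up the whole allowance $\xi^2/2$. On the public batch $(x,x')$ the output must therefore be exactly $g=(x+x')/2$ for private batches in $\{x,x'\}^n$. By (AC) it is so for all private batches. This proves Theorem 3.1(1).

For the limit, let $m\ge3$. Output $M$ from (2) with $n'=n$, taking $j=m$ and $K=\max\{2,\sqrt\tau\}$ in Lemma 3.3. Since $\mathbb ER^2\le2K^2(m-1)\xi^2$, (3) gives

$$\mathbb E\|M-g\|^2\le\Big(\kappa_m+\frac4{Km}+\frac1n+\frac{8K^2m}{\tau^2}\Big)\xi^2.$$

The bracket tends to $\kappa_m$ as $n\to\infty$.

Finally, for $m\ge2$, the choice $p=1/m$ and the symmetry $p\leftrightarrow1-p$ give

$$\frac1{em}<\frac1m\Big(1-\frac1m\Big)^{m-1}\le\kappa_m\le\frac1m\Big(1-\frac1m\Big)^{m-1}+2^{-m}.$$

With $t=p(1-p)\le1/4$, the functions to be maximized for $m=1,\dots,5$ are $1$, $2t$, $t$, $t(1-2t)$ and $t(1-3t)$. These yield the listed values. ∎

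### A.3 Proof of the lower bound in Theorem 3.1(2)

**Rule I.** Let $U=\bar X-g$, so that $\hat g-g=(1-\lambda)U-\lambda b+\lambda\zeta$. Lemma 3.3 gives $\mathbb E\|b\|^2\le\frac4{15}\xi^2$. Since $b$ depends only on $X_1,X_2,X_3$,

$$|\mathbb E\langle U,b\rangle|=\frac1m\Big|\mathbb E\Big\langle\sum_{i\le3}(X_i-g),b\Big\rangle\Big|\le\sqrt{\frac45}\,\frac{\xi^2}m\le\frac{0.9\,\xi^2}m.$$

By (3) and $\mathbb ER^2\le4K^2\xi^2$, we have $\mathbb E\|b\|^2+\mathbb E\|\zeta\|^2\le H\xi^2$. Hence

$$\mathbb E\|\hat g-g\|^2\le\Big[\frac{(1-\lambda)^2+1.8\lambda(1-\lambda)}m+\lambda^2H\Big]\xi^2\le\Big[\frac1m-\frac{\lambda}{5m}+\lambda^2H\Big]\xi^2.$$

The last bracket equals $1/m-1/(100Hm^2)$. Since $1/m-x/m^2\le1/(m+x)$ for $x\ge0$, the rule has gain $1/(100H)$. This is at least an absolute constant times $\min\{1,\tau^2\}$. When $\Phi<\nu^{-3}$ we have $\min\{1,\tau^2\}\ge\nu^3\Phi$, which settles that case.

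**Rule II.** Now let $\Phi\ge\nu^{-3}$, and assume $15000\nu^2\le1$. Put $p=r/(h+1)$, $\lambda=N/k$ and $\gamma=5\lambda^2k$. The definitions give

$$\frac1\nu\le N\le\nu^2\min\{B,n\mu\},\qquad h\ge\frac N8,\qquad k\ge\frac m2\ge N,\qquad n'\ge\frac n3.$$

Also $\nu\Phi/\tau^2\le p\le\nu\Phi/\tau^2+4/N$. Using $\Phi\le\tau^2$ and $\Phi^3\le B\tau^2$, we obtain

$$p\le5\nu,\qquad N^2p\le5\nu^2B,\qquad \frac1{p\tau^2}\le\frac\nu N. \tag{5}$$

In particular $1\le r\le h$, so the rule is well defined.

*Step 1: the error given $c$ and $R$.* In this step, expectations are conditional on the first $2h$ public gradients. Let $\phi=1-C\in[0,1]$ and $q=\mathbb E\phi(Y)$, so that $\operatorname{Var}\phi(Y)\le q$. The bias $b=\mathbb E[\phi(Y)(Y-c)]$ splits as

$$b=s+a,\qquad s=\mathbb E[(\phi(Y)-q)(Y-g)],\qquad a=q(g-c).$$

By Cauchy–Schwarz, $\|s\|^2\le q\xi^2$. Define

$$U=\bar X_k-g,\qquad u=1-\bar C_{\rm pub}-q,\qquad v=1-\tilde C_{\rm priv}-q.$$

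Then $(U,u)$, $v$ and $\zeta$ are independent and centred, and

$$\hat g-g=U-\Lambda D,\qquad \Lambda=\lambda+\gamma(u-v),\qquad D=U+b-\zeta.$$

Expanding the sample means gives $\mathbb E[uU]=s/k$ and

$$\mathbb E[u\|U\|^2]=\frac{\mathbb E[(\phi(Y)-q)\|Y-g\|^2]}{k^2}\ge-\frac{\xi^2}{k^2},$$

$$\mathbb E[u^2\|U\|^2]\le\frac{\xi^2}{k^3}+\frac{q\xi^2+2\|s\|^2}{k^2}\le\frac{\xi^2}{k^3}+\frac{3q\xi^2}{k^2}.$$

Since $2\langle s,b\rangle\ge\|s\|^2-\|a\|^2$, the cross term satisfies

$$\begin{aligned}2\,\mathbb E[\Lambda\langle U,D\rangle]&=\frac{2\lambda\xi^2}k+2\gamma\,\mathbb E[u\|U\|^2]+\frac{2\gamma}k\langle s,b\rangle\\&\ge\frac{2\lambda\xi^2}k-\frac{10\lambda^2\xi^2}k+5\lambda^2\big(\|s\|^2-\|a\|^2\big).\end{aligned}$$

Let $z=\mathbb E\|\zeta\|^2$ and $t=q/k+\mathbb Ev^2$. Then $\mathbb E(u-v)^2\le t$ and $\mathbb E[(u-v)^2\|U\|^2]\le\xi^2/k^3+3t\xi^2/k$. Using $\Lambda^2\le2\lambda^2+50\lambda^2N^2(u-v)^2$,

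$$\mathbb E[\Lambda^2\|D\|^2]\le2\lambda^2\Big(\frac{\xi^2}k+\|b\|^2+z\Big)+50\lambda^2N^2\Big(\frac{2\xi^2}{k^3}+\frac{6t\xi^2}k+2t\|b\|^2+tz\Big).$$

Put $\omega=N^2t$. Combining these bounds with $\|b\|^2\le2\|s\|^2+2\|a\|^2$ and $N\le k$ gives

$$\mathbb E\|\hat g-g\|^2\le\frac{\xi^2}k-\frac{2\lambda\xi^2}k+\lambda^2W, \tag{6}$$

where

$$W=(200\omega-1)\|s\|^2+300(1+\omega)\Big(\frac{\xi^2}k+\|a\|^2+z\Big).$$

We have $t\le q/k+q/n'+(n'\mu)^{-2}\le5q/B+9(n\mu)^{-2}$. So (5) and (3) give

$$\omega\le25\nu^2\Big(1+\frac qp\Big),\qquad z\le\frac{3\xi^2}B+\frac{36R^2}{\tau^2}. \tag{7}$$

*Step 2: averaging over $c$ and $R$.* We show that $\mathbb EW=O(\nu\xi^2/N)$, with an implied constant that does not depend on $\nu$.

Note that $q\le P(\|Y-c\|>R)$. Given $c$, the quantile transform shows that this tail mass is stochastically dominated by the $r$-th smallest of $h$ independent uniform variables, even if $P$ has atoms. That variable is $Q\sim\mathrm{Beta}(r,h+1-r)$, and

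$$\mathbb EQ=p,\qquad \operatorname{Var}Q\le p/h,\qquad \mathbb EQ^2\le2p^2,\qquad \mathbb EQ^3\le6p^3.$$

By (7) and $15000\nu^2\le1$, we have $200\omega-1\le5000\nu^2(q/p-2)$. The function $q(q-2p)_+$ is nondecreasing for $q\ge0$ and is at most $(q-p)^2$. Therefore

$$\mathbb E\big[(200\omega-1)\|s\|^2\big]\le\frac{5000\nu^2\xi^2}p\operatorname{Var}Q=O\Big(\frac{\nu^2\xi^2}N\Big).$$

For the rest of $W$, use $1+\omega\le2(1+q/p)$ and (7). Three terms remain. The first two are

$$\mathbb E\Big[1+\frac qp\Big]\Big(\frac{\xi^2}k+\frac{3\xi^2}B\Big)\le\frac{10\xi^2}B=O\Big(\frac{\nu^2\xi^2}N\Big),$$

$$\mathbb E\Big[\Big(1+\frac qp\Big)\|a\|^2\Big]\le8p^2\,\mathbb E\|g-c\|^2=\frac{8p^2\xi^2}h=O\Big(\frac{\nu^2\xi^2}N\Big).$$

For the third, $rR^2$ is at most a sum of $h$ squared distances from $c$, each of mean at most $2\xi^2$. So $\mathbb ER^2\le2\xi^2/p$. Markov's inequality gives $\mathbb E[qR^2]\le\mathbb E\|Y-c\|^2\le2\xi^2$. By (5),

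$$\mathbb E\Big[\Big(1+\frac qp\Big)\frac{R^2}{\tau^2}\Big]\le\frac{4\xi^2}{p\tau^2}\le\frac{4\nu\xi^2}N.$$

Fix $\nu$ small enough that $\mathbb EW\le\xi^2/N$. Then (6) yields

$$\mathbb E\|\hat g-g\|^2\le\Big(\frac1k-\frac N{k^2}\Big)\xi^2\le\frac{\xi^2}{k+N}\le\frac{\xi^2}{m+N/2}.$$

So Rule II has gain $\nu^2\Phi/2$.

**Symmetry and cost.** Suppose $P$ is symmetric about $g$. Reflect every gradient through $g$ and replace $Z$ by $-Z$. This preserves the joint law of the inputs and the noise. In both rules it leaves $R$, the clipping factors and the weight unchanged, and it sends $\hat g$ to $2g-\hat g$. Hence $\mathbb E\hat g=g$. Both rules need only averages, distances and one order statistic, so they take $O((m+n)d)$ operations. ∎

### A.4 Proof of the upper bound in Theorem 3.1(2)

We first bound what a private output reveals about a sum.

**Lemma A.1.** Let $A$ be a $\mu$-GDP function of independent variables $Y_1,\dots,Y_n$.

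1. Suppose $Y_j=\theta+Z_j$ with $Z_j\sim\mathcal N(0,I_d)$ for $\ell$ of the indices, and the other $Y_j$ are constants. Then $\mathbb E\|\mathbb E[\sum_jZ_j\mid A]\|^2\le\ell^2\mu^2$.
2. Suppose $Y_j\sim\mathrm{Bernoulli}(p)$. Then $\mathbb E\big(\mathbb E[\sum_j(Y_j-p)\mid A]\big)^2\le n^2p^2(e^{\mu^2}-1)$.

*Proof.* By (1) and joint convexity of KL, the mutual information satisfies $I(Z_j;A)\le\mu^2/2$. By the Donsker–Varadhan formula, a law with mean $x$ has divergence at least $\|x\|^2/2$ from $\mathcal N(0,I_d)$. Applying this to the law of $Z_j$ given $A$ yields $\mathbb E\|\mathbb E[Z_j\mid A]\|^2\le\mu^2$.

In the second case, let $F$ be the law of $A$ and $F_j$ its law given $Y_j=1$. Then $\mathbb E[Y_j-p\mid A]=p\,(dF_j/dF-1)$. Its second moment is $p^2\chi^2(F_j\|F)\le p^2(e^{\mu^2}-1)$, again by (1) and joint convexity. In both cases, sum over $j$ using Minkowski's inequality. ∎

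**Lemma A.2.** Draw $P$ from a prior. Let $s_0(P)$ and $s(y;P)$ be square-integrable vectors with $\mathbb E[s(X_1)\mid P]=0$. Suppose that

$$S=s_0+\sum_is(X_i)+\sum_js(Y_j)$$

satisfies $\mathbb E[S\mid X,Y]=0$. For a rule with gain $N$, put $\hat S=\mathbb E[\sum_js(Y_j)\mid P,X,\hat g]$ and $J=\mathbb E\|\hat S\|^2$. Then

$$(m+N)\big(\mathbb E\langle g,s_0\rangle\big)^2\le\mathbb E\xi^2\cdot\big(\mathbb E\|s_0\|^2+m\,\mathbb E\|s(X_1)\|^2+J\big). \tag{8}$$

*Proof.* Given the data, $\hat g$ is independent of $P$, so $\mathbb E\langle\hat g,S\rangle=0$. Therefore

$$-\mathbb E\langle g,s_0\rangle=\mathbb E\langle\hat g-g,S\rangle=\mathbb E\Big\langle\hat g-g,\ s_0+\sum_is(X_i)+\hat S\Big\rangle.$$

The summands on the right are orthogonal in $L^2$, because the $s(X_i)$ are independent and centred given $P$, and $\mathbb E[\hat S\mid P,X]=0$. Apply Cauchy–Schwarz and the definition of gain. ∎

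We apply (8) to four priors.

**(a) Gaussian.** Let $P=\mathcal N(\theta,I_d)$ with $\theta\sim\mathcal N(0,I_d/a)$. Take $s(y)=y-\theta$ and $s_0=-a\theta$. The posterior mean of $\theta$ is the sum of the data divided by $a+m+n$, so $\mathbb E[S\mid X,Y]=0$. Jensen's inequality and Lemma A.1 give $J\le\min\{nd,n^2\mu^2\}$. Then (8) gives $N\le a+\min\{n,\tau^2\}$. Letting $a\to0$,

$$N\le\min\{n,\tau^2\}. \tag{9}$$

**(b) Bernoulli.** Suppose $\mu\le1$. Along one coordinate axis, let $P=\mathrm{Bernoulli}(p)$ with $p\sim\mathrm{Beta}(1,a)$. Take $s(y)=y-p$ and $s_0=1-(1+a)p$. The Beta posterior gives $\mathbb E[S\mid X,Y]=0$. With $V=\mathbb E\xi^2=a/((a+1)(a+2))$,

$$-\mathbb E[ps_0]=\mathbb E[s(X_1)^2]=V,\qquad \mathbb Es_0^2=(1+a)V,\qquad \mathbb Ep^2=2V/a.$$

Since $e^{\mu^2}-1\le2\mu^2$, Lemma A.1 gives $J\le4n^2\mu^2V/a$. Taking $a=2n\mu$ in (8),

$$N\le1+4n\mu. \tag{10}$$

For the last two priors, fix real numbers $1\le a<k$ and let

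$$P=(1-p)\delta_0+p\,\mathcal N(\theta,I_d),\qquad \theta\sim\mathcal N(0,I_d/a).$$

Then $g=p\theta$ and $\xi^2=pd+p(1-p)\|\theta\|^2$. Write $\iota(y)=\mathbf 1\{y\ne0\}$. Let $\Sigma$ be the sum of all $m+n$ observations and $\ell$ the number of nonzero ones. The posterior mean of $\theta$ is $\Sigma/(a+\ell)$. Conditioning further on all the indicators $\iota(Y_j)$, Jensen's inequality and Lemma A.1 give

$$\mathbb E\Big\|\mathbb E\Big[\sum_j\iota(Y_j)(Y_j-\theta)\,\Big|\,P,X,\hat g\Big]\Big\|^2\le\mu^2\big(n^2\,\mathbb Ep^2+n\,\mathbb Ep\big). \tag{11}$$

**(c) Known tail mass.** Let $p=a/k$, $s(y)=\iota(y)(y-\theta)$ and $s_0=-a\theta$. Then $S=\Sigma-(a+\ell)\theta$ has posterior mean zero, and

$$-\mathbb E\langle g,s_0\rangle=\mathbb E\|s(X_1)\|^2=pd,\qquad \mathbb E\|s_0\|^2=kpd,\qquad \mathbb E\xi^2\le(1+1/a)pd.$$

By (11), $J\le pd\,\tau^2(a/k+1/n)$. So (8) gives

$$N\le\frac ma+2\Big(k+\frac{\tau^2a}k+\frac{\tau^2}n\Big). \tag{12}$$

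**(d) Unknown tail mass.** Let $p\sim\mathrm{Beta}(a,k-a)$ be independent of $\theta$. Take $s(y)=y-g$ and $s_0=-kg$. The posteriors of $p$ and $\theta$ are independent, so

$$\mathbb E[g\mid X,Y]=\frac{a+\ell}{k+m+n}\cdot\frac{\Sigma}{a+\ell}=\frac\Sigma{k+m+n}.$$

Thus $S=\Sigma-(k+m+n)g$ has posterior mean zero. With $V=d(a+1)/(k+1)$, the Beta moments give

$$\mathbb E\xi^2=k\,\mathbb E\|g\|^2=V,\qquad d\,\mathbb Ep\le V,\qquad d\,\mathbb Ep^2=aV/k.$$

Split $y-g=\iota(y)(y-\theta)+(\iota(y)-p)\theta$. Bound the first part by (11) and the second by Jensen's inequality:

$$J\le2\mu^2\big(n^2\,\mathbb Ep^2+n\,\mathbb Ep\big)+\frac{2nd\,\mathbb Ep}a\le2V\Big(\frac{\tau^2a}k+\frac{\tau^2}n+\frac na\Big).$$

Now (8) gives $N\le k+J/V$. Using this when $n\le m$, and (12) otherwise,

$$N\le2\Big(k+\frac Ba+\frac{\tau^2a}k+\frac{\tau^2}n\Big). \tag{13}$$

**Conclusion.** We distinguish cases according to which term attains $\Phi$.

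- If $\Phi=\tau^2$, then (9) gives $N\le\Phi$.
- If $\Phi=B$, then (9) and Theorem 3.2 give $N\le\min\{n,(e-1)m\}\le2\Phi$.
- If $\Phi=n\mu$, then $n\mu\le n$ and $n\mu\le\tau^2\le(n\mu)^2$. So $\mu\le1\le n\mu$, and (10) gives $N\le5\Phi$.
- Otherwise $\Phi=(B\tau^2)^{1/3}<\min\{B,\tau^2\}$. Take $k=\Phi$ and $a=B/\Phi$, which satisfy $1<a<k$. The first three terms in (13) each equal $\Phi$, and the fourth is at most $\Phi^3/B^2\le\Phi$. Hence $N\le8\Phi$. ∎

### A.5 Proof of Proposition 3.4

Let $p=1/(1+\tau)$ and $R'=|1-\alpha|R$. Let $P_\pm$ put mass $p$ at $\pm e_1/\sqrt{p(1-p)}$ and the rest at $0$. Both laws have variance one.

Their means differ by at least $2\sqrt p$, while their means of $\psi$ differ by at most $2pR$. For one of the two laws, the bias $\beta=\|\mathbb E\hat g-g\|$ therefore satisfies $\beta\ge|1-\alpha|\sqrt p-pR'$. Since $p\le1/\tau$, this gives $(1-\alpha)^2p\le2\beta^2+2R'^2/\tau^2$. Hence

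$$\mathbb E\|\hat g-g\|^2\ge\frac{\alpha^2}m+\beta^2+\frac{4R'^2}{\tau^2}\ge\frac{\alpha^2}m+\frac{(1-\alpha)^2}{2+2\tau}\ge\frac1{m+2+2\tau}.\qquad∎$$

### A.6 Proof of Proposition 3.5

Let $\Delta=\hat g-\bar X$. Call a public batch *active* if $\Delta$ is not almost surely zero on it. By (AC), this does not depend on the private batch.

Suppose some batch is active, and let $F=\{x_0,\dots,x_\ell\}$, with $\ell\ge1$, contain its entries. Choose rationally independent $a_1,\dots,a_\ell>0$ and put $a_0=0$. For small $t>0$, let $P_t$ give mass $t^{a_i}$ to $x_i$ for $i\ge1$, and the rest to $x_0$. Call the sum of the $a_i$ over the entries of a batch its *weight*. As $t\to0$, an input of total weight $a$ has probability $(1+o(1))t^a$. On each such input $\Delta$ has a finite second moment, because the rule has finite error.

Let $\mathcal A$ be the set of active batches in $F^m$ of least weight $a_*$. By rational independence they are permutations of one another, so they share a mean $\bar x$. The only private batch of weight zero is $y_0=(x_0,\dots,x_0)$. Hence, under $P_t$,

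$$\mathbb E\Delta=t^{a_*}\Big(\sum_{x\in\mathcal A}\mathbb E\Delta(x;y_0)+o(1)\Big).$$

Unbiasedness forces this sum to vanish. The excess error over the public mean is $\mathbb E\|\Delta\|^2+2\,\mathbb E\langle\Delta,\bar X-g\rangle$, which equals

$$t^{a_*}\Big(\sum_{x\in\mathcal A}\mathbb E\|\Delta(x;y_0)\|^2+2\Big\langle\sum_{x\in\mathcal A}\mathbb E\Delta(x;y_0),\ \bar x-x_0\Big\rangle+o(1)\Big).$$

The first sum is positive and the inner product is zero. So the excess is positive for small $t$, contradicting gain $0$. ∎

### A.7 Proof of Theorem 4.3

Given $w_t$, Theorem 3.1 bounds $\mathbb E\|\hat g_t-g_t\|^2$ by $v=\bar\xi^2/(m+c_0\Phi)$. The rest is the standard descent argument. Smoothness gives

$$\mathcal L(w_{t+1})-\mathcal L(w_t)\le-\eta\langle g_t,\hat g_t\rangle+\frac{L\eta^2}2\|\hat g_t\|^2.$$

For $\eta\le1/L$, the right side is at most $-\frac\eta2\|g_t\|^2+\frac\eta2\|\hat g_t-g_t\|^2$. Taking expectations, summing over $t$ and using $\mathcal L\ge0$ gives the first bound.

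With symmetric noise, $\hat g_t$ is conditionally unbiased. The conditional mean of the right side is then at most $-\frac\eta2\|g_t\|^2+\frac{L\eta^2}2v$. Summing bounds the average of $\mathbb E\|g_t\|^2$ by $2\mathcal L_0/(\eta T)+L\eta v$. Setting $\eta=1/(L\sqrt T)$ gives the second bound. ∎
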